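# Distributed Exploration and Control with a Single Averaging Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that each play $T$ episodes in their own copy of an unknown MDP with $S$ states, $A$ actions and horizon $H$. The agents have no simulator and no given exploration policy. We give a method whose only communication is one final average of $O(SAH\log T)$ numbers, after which every agent holds a policy with suboptimality
$$\tilde O\Big(\sqrt{SAH^3/(NT)}+SAH^2/T\Big).$$
We prove a matching lower bound, up to logarithmic factors, for all protocols with at most $H/\mathrm{polylog}(S,N,H)$ rounds of communication, even with messages of unlimited size. In this range, the best possible speedup at accuracy $\epsilon$ is $\tilde\Theta(\min\{N,H/\epsilon\})$, and one averaging step attains it.

## I. Introduction

Reinforcement learning is often accelerated by running many copies of an environment at once. The cheapest way to do this is to let the copies run in isolation and combine their results at the end.

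Liu and Olshevsky [1] showed that this works for policy evaluation. Averaging $N$ independent runs of TD(0) gives mean-square error $O(1/(NT))+O(1/T^2)$, and hence a linear speedup once $T$ is large. They asked whether such results extend to control methods such as Q-learning. Their bound also raises the question of whether a term that does not shrink with $N$ is unavoidable.

We answer both questions for tabular episodic control, with agents who must find informative states by themselves. There are two obstacles. First, the Bellman optimality equation is nonlinear, so local solutions have a bias that averaging does not remove. Second, an isolated agent cannot build on the discoveries of the others. It must explore well enough for the accuracy of the whole network, which is far beyond the accuracy that its own data support.

### A. Related Literature

The analysis of [1] was extended to TD($\lambda$) with Markov sampling in [2]. For Q-learning with a simulator or fixed behavior policies, linear speedups with repeated averaging were obtained in [3], [4]. Salgia and Chi [5] proved that a natural class of Q-learning methods needs about as many rounds as the effective horizon to get any speedup. Maity and Mitra [6] reach $\tilde O(1)$ rounds by combining model-based and model-free steps.

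When exploration is required, the methods of [7], [8] give a linear speedup in regret, a more demanding criterion than ours. Their bounds on the number of rounds grow at least linearly in $SAH$. One-round exploration was studied for bandits in [9], where every arm can be sampled at will. When policies are fixed between rounds, a threshold at roughly $H$ rounds is known [10], [11]. Our lower bound must also cover agents that adapt after every episode, and such agents can solve the problem alone.

For one agent, the optimal sample complexity is $\tilde\Theta(SAH^3/\epsilon^2)$ [12], [13]; see [14] for several reward functions. The results closest to our upper bound first construct an exploration policy and then sample from it. The construction costs $\tilde O(S^4A^4H^6/\epsilon)$ episodes in Li et al. [15] and $\tilde O(S^2AH^4/\epsilon)$ in Ridel and Cohen [16]. These are lower-order terms in those papers. Without communication, however, every agent pays this cost in full, so it determines the attainable speedup.

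### B. Our contributions

We show that one averaging step suffices to find an $\epsilon$-optimal policy with
$$T=\tilde O\left(\frac{SAH^3}{N\epsilon^2}+\frac{SAH^2}{\epsilon}\right)$$
episodes per agent, for every $N$ and every $\epsilon\le H$. The second term is smaller by a factor of $SH^2$ than the corresponding cost in [16]. We then show that both terms are necessary unless the number of rounds is within logarithmic factors of $H$. To our knowledge, this is the first determination of the minimax rate of one-shot reinforcement learning with exploration.

The exploration method uses bonuses of order $1/n$, as in [17], and the doubling batches and "profile" argument of [13]. It adds the noise of the binary-tree counter from differential privacy [18], [19], which serves here to prevent overfitting, in the spirit of [20], [21]. The main new step, Lemma 4, turns this noise into a coverage guarantee without losing a power of $S$ or $H$. The planning method combines pessimism and sample splitting [22] with recentering around a reference value function [23]. A similar local correction of an averaged quantity is used in distributed statistics [24].

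## II. Preliminaries

We first fix notation and then describe the two local procedures from which our method is built. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants, and $\log$ is the natural logarithm.

### A. Markov Decision Processes

An episode has $H$ steps and begins in a fixed state $s_1$. A *triple* $z=(h,s,a)$ consists of a step, a state and an action, so there are $D=SAH$ triples. Visiting $z$ yields a deterministic reward $r(z)\in[0,1]$ and a next state drawn from an unknown distribution $P_z$. We call this next state a *sample from $z$*.

A policy $\pi$ chooses the action $\pi_h(s)$ and has value function $V^\pi_h(s)$. We fix a policy $\pi^*$ that is optimal from every step and state, and denote its value function by $V^*$. The *loss* of $\pi$ is $V_1^*(s_1)-V_1^\pi(s_1)$.

An *array* is a sequence $f=(f_1,\dots,f_{H+1})$ of functions on states with $f_{H+1}=0$. For a triple $z$ at step $h$, we write $P_zf$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f_{h+1}(X)$, where $X\sim P_z$.

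We use three standard inequalities. First, if $|\lambda(X-EX)|\le1$, then $e^x\le 1+x+x^2$ on $[-1,1]$ gives
$$E e^{\lambda(X-EX)}\le e^{\lambda^2\mathrm{Var}(X)}.\tag{1}$$
Next, let $X_1,\dots,X_n$ be independent, with values in an interval of length $\ell$ and average variance $\sigma^2$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$\Big|\frac1n\sum_i(X_i-EX_i)\Big|\le\sigma\sqrt{2L/n}+\ell L/n.\tag{2}$$
If the variables are also identically distributed and $n\ge2$, then by [25, Theorem 10] the unbiased sample variance $\hat\sigma^2$ satisfies, with probability at least $1-2e^{-L}$,
$$|\hat\sigma-\sigma|\le2\ell\sqrt{L/n}.\tag{3}$$

### B. Exploration and Planning

Given a failure probability $\delta\in(0,1)$, set
$$L=\lceil10\log(2DNT/\delta)\rceil,\qquad B=200L^4,\qquad K=\lfloor T/(258L)\rfloor.$$
We assume $K\ge1$, since otherwise our upper bound holds for every policy.

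A *level* is an integer $j\ge0$ with $2^j\le K$. There are at most $\min\{K,L\}$ levels. A *dyadic interval* is a set $(i2^j,(i+1)2^j]\subseteq(0,K]$ with $i$ an integer. The binary expansion of $k\le K$ partitions $(0,k]$ into a collection $\mathcal D(k)$ of at most $L$ dyadic intervals.

Each agent keeps four sets of samples, numbered $0$ to $3$. Only set 0 influences exploration.

**Procedure Explore.**

1. Empty set 0. Put $Q^0\equiv1$ and $V_h^0\equiv1$ for $h\le H$. For every triple $z$, level $j$ and dyadic interval $I$, draw an independent variable $\zeta_{z,j,I}$ with density proportional to $\exp(-|x|/(96L^2))$. Let $\xi^k_{z,j}=\sum_{I\in\mathcal D(k)}\zeta_{z,j,I}$.

2. For $k=1,\dots,K$, perform the following iteration.

   (i) Let $n_k(z)$ be the number of visits to $z$ in the earlier *counting episodes* of this run.

   (ii) Compute $Q^k$ and $V^k_h(s)=\max_aQ^k(h,s,a)$ backward in $h$. If $n_k(z)<B$, put $Q^k(z)=Q^{k-1}(z)$. Otherwise take $j=\lfloor\log_2n_k(z)\rfloor$ and put
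   $$Q^k(z)=\min\Big\{Q^{k-1}(z),\ \big[\hat P_{z,j}V^k+2^{-j}(B+\xi^k_{z,j})\big]_+\Big\}.\tag{4}$$
   Here $\hat P_{z,j}$ is the empirical distribution of *batch $(z,j)$*, which consists of samples number $2^j,\dots,2^{j+1}-1$ from $z$ in set 0.

   (iii) Play the greedy policy of $Q^k$ for 129 episodes. The first is the counting episode. Each of the four sets receives the samples from 32 of the others.

Ties are broken by a fixed rule. Whenever a requested sample has not been collected, an arbitrary state is used in its place.

The second procedure takes sample sizes $n(z)$, each either zero or at least $L$, a reference array $W$ with values in $[0,H]$, and numbers $b(z)$ that are meant to be lower estimates of $P_zW$.

**Procedure Plan$(n,W,b)$.** Compute $Q$ and $V_h(s)=\max_aQ(h,s,a)$ backward in $h$. If $n(z)=0$, put $Q(z)=0$. Otherwise let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of $V_{h+1}-W_{h+1}$ over the first $n(z)$ samples from $z$ in a designated set. Let $Q(z)$ be the projection onto $[0,H]$ of
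$$r(z)+b(z)+\hat\mu-\hat\sigma\sqrt{2L/n(z)}-8HL/n(z).\tag{5}$$
Return $V$ and the greedy policy of $Q$.

### C. The Distributed Model

There are $T$ time slots. In each slot, each of $N$ agents plays one episode in its own copy of the MDP, with independent transitions. An agent's actions may depend on everything it knows and on shared randomness.

In a *communication round*, held after a slot, the agents may exchange all their information. Any agent may call a round on the basis of what it has observed. An *$R$-round protocol* uses at most $R$ rounds, including one after slot $T$, and then outputs a policy. Our lower bound covers all such protocols. Our method uses much less than this model permits.

**Algorithm 1: Parallel exploration with one average.** Each agent $v$ does the following.

1. Run Explore $2L$ times. Let $n_v(z)$ be the largest power of two that is at least $L$ and at most the total number of counting visits to $z$. If there is none, put $n_v(z)=0$.
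2. Compute the array $W^v$ returned by Plan$(n_v,0,0)$ on set 1.
3. For each triple $z=(h,s,a)$ and each power of two $n\le T$, record three numbers. If $L\le n\le n_v(z)$, these are the indicator $1$ and the sample mean and variance of $W^v_{h+1}$ over the first $n$ samples from $z$ in set 2. Otherwise all three are zero.
4. **Average** the arrays $W^v$ and the recorded numbers over the network. Write $W=\frac1N\sum_vW^v$.
5. Let $n(z)$ be the largest $n$ whose averaged indicator equals 1, or zero if there is none. When $n(z)>0$, let $\bar\mu(z)$ and $\bar q(z)$ be the corresponding averaged mean and variance, and put
$$b(z)=\bar\mu(z)-\sqrt{\frac{2\bar q(z)L}{Nn(z)}}-\frac{8HL}{n(z)}.\tag{6}$$
6. Return the policy given by Plan$(n,W,b)$ on the agent's own set 3.

Each agent plays $258LK\le T$ episodes and runs in polynomial time. Step 4, the only communication, averages a vector of length $O(SAH\log T)$.

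## III. Convergence Analysis of Our Method

Our main result bounds the loss of Algorithm 1 and compares it with the loss of every other protocol.

**Theorem 1.**

*(a) For every MDP and all $N,T\ge1$, with probability at least $1-\delta$, the policy returned by every agent in Algorithm 1 has loss at most*
$$CL^8\left(\sqrt{\frac{SAH^3}{NT}}+\frac{SAH^2}{T}\right).$$

*(b) Suppose $S\ge10$, $A\ge2$ and $H\ge CR\log(S)\log(2NH)$. For every $R$-round protocol, even one that knows the rewards, there is an MDP on which its expected loss is at least*
$$c\min\left\{H,\ \sqrt{\frac{SAH^3}{NT}}+\frac{SAH^2}{T\log S}\right\}.$$

*(c) Under the conditions of (b), and for $0<\epsilon\le cH/2$, the smallest $T$ for which an $R$-round protocol has expected loss at most $\epsilon$ on every MDP is*
$$\tilde\Theta\left(\frac{SAH^3}{N\epsilon^2}+\frac{SAH^2}{\epsilon}\right).$$
*Here $\tilde\Theta$ hides powers of $\log(SAHN\cdot H/\epsilon)$.*

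The first term in (a) is the optimal loss of a single agent that plays all $NT$ episodes in sequence. It dominates when $N\le T/(SAH)$. The square of the bound has the same form in $N$ and $T$ as the policy evaluation bound of [1], and part (b) shows that for control its second term cannot be removed.

Part (c) says that *a fraction of about $\epsilon/H$ of the work must be repeated by every agent, while the rest can be divided among agents that do not coordinate.* Raising the number of rounds from one to nearly $H$ gains at most logarithmic factors. Some restriction on $R$ is needed, since the method of [15] collects its data in $H+1$ nonadaptive batches and is optimal for small $\epsilon$.

The average $W$ need not be more accurate than a single $W^v$. Its usefulness comes from the identity $P_zW=\frac1N\sum_vP_zW^v$, which makes $\bar\mu(z)$ an unbiased estimate of $P_zW$ based on the samples of all agents. Step 6 then uses local samples only for the small difference $V-W$.

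**Required accuracy for the averaging step.** Part (a) remains valid if each agent obtains each entry of the average to within $1/(3NT)$. We check this at the end of its proof. On a fixed connected network, a geometrically convergent consensus method therefore needs $O(\log(HT))$ iterations.

## IV. Proof of our main result

We begin by replacing the collected samples with independent tables. We then prove a coverage guarantee for Explore and an error bound for Plan, and finally combine them.

**Lemma 1.** *Fix an agent, a triple $z$ and a sample set (for set 0, also fix a run). After any iteration, let $n$ be the number of counting visits to $z$ since the set was started, and let $n'$ be the number of samples from $z$ in the set. With probability at least $1-e^{-L}$, we have $n'\ge2n$ whenever $n\ge L$.*

*Proof.* Suppose the current policy visits $z$ with probability $p$. In conditional expectation, one iteration multiplies $e^{3n-n'}$ by
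$$\big(1+p(e^3-1)\big)\big(1-p(1-e^{-1})\big)^{32}\le1,$$
because $e^3-1<32(1-e^{-1})$. By the maximal inequality for nonnegative supermartingales, $3n-n'<L$ at all times with probability at least $1-e^{-L}$. ∎

Generate the samples from $z$ in each set by reading successive entries of an infinite table of independent draws from $P_z$. Use separate tables for different agents and sets, and for each run's set 0. Counting episodes use fresh randomness.

In the *ideal* algorithm, a requested sample is read from its table whether or not it has been collected. The ideal and actual algorithms agree when all the events of Lemma 1 hold, so we analyze the ideal algorithm. Its runs of Explore are independent and identically distributed, and their counts are independent of the tables for sets 1, 2 and 3.

### A. Coverage

Given $\rho$ mapping triples to $[0,1]$, imagine that each visited triple $z$ is independently *flagged* with probability $\rho(z)$. Flags do not affect the trajectory. Let $m(z)$ be an integer median of the final count $n_{K+1}(z)$ in one ideal run. This is a deterministic number that is used only in the analysis.

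**Proposition 1.** *Let $\rho_0(z)=1/(1+m(z))$. For every policy $\pi$, an episode contains a $\rho_0$-flag with probability at most $CDL^5/K$.*

We will show that $V^k_1(s_1)$ is small on average, and then that it controls the probability of a flag.

**Lemma 2.** *We have $E\sum_{k=1}^KV_1^k(s_1)\lesssim DL^5$.*

*Proof.* For $0\le k\le K$, define
$$Z^k_{z,j}=2^j\Big(\hat P_{z,j}V^k-P_zV^k-\tfrac14\mathrm{Var}_z(V^k)\Big),\qquad Z_{z,j}=\max_kZ^k_{z,j}.$$
Since $Z^0_{z,j}=0$, we have $Z_{z,j}\ge0$.

Following [13], call the record of which level, if any, is used for each $(k,z)$ the *profile*. It is determined by the iteration at which each triple first uses each level, so there are at most $(K+1)^{DL}$ profiles. There are also at most $(K+1)^{DL}$ ways to choose an index $k(z,j)$ for every batch.

Fix the noise, a profile and such a choice, and compute (4) with the levels prescribed by that profile. Each $V^k_{h+1}$ then takes values in $[0,1]$ and depends only on table entries at steps after $h$. The batches are disjoint. Integrating out the entries at steps $1,2,\dots,H$ in turn, and applying (1) with $\lambda=1/4$, gives
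$$E\exp\Big(\tfrac14\sum_{z,j}Z^{k(z,j)}_{z,j}\Big)\le1.$$
Summing over profiles and choices and applying Jensen's inequality, we obtain
$$E\sum_{z,j}Z_{z,j}\le8DL\log(K+1)\le8DL^2.\tag{7}$$

Let $z_h^k$ be the triples of counting episode $k$, and put
$$G=\sum_{k,h}\big[Q^k(z_h^k)-P_{z_h^k}V^k\big]_+.$$
This episode is greedy for $Q^k$ and uses fresh randomness. Telescoping $V^k$ along it gives $E\sum_kV^k_1(s_1)\le EG$. Telescoping $(V^k)^2$ gives
$$E\sum_{k,h}\mathrm{Var}_{z_h^k}(V^k)\le E\sum_{k,h}\Big(Q^k(z_h^k)^2-(P_{z_h^k}V^k)^2\Big)\le2EG.\tag{8}$$

Visits with $n_k(z)<B$ contribute at most $DB$ to $G$. By (4), a visit to $z$ at level $j$ contributes at most
$$\tfrac14\mathrm{Var}_z(V^k)+2^{-j}\big(Z_{z,j}+B+|\xi^k_{z,j}|\big),$$
and there are at most $2^j$ such visits. There are fewer than $2K$ dyadic intervals, so
$$E\max_k|\xi^k_{z,j}|\le L\cdot96L^2(1+\log 2K)\le B.$$
Together with (7) and (8), this yields $EG\le DB+\frac12EG+8DL^2+2DLB$, and the lemma follows. ∎

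The set of rarely visited triples depends on the same samples that are used to plan routes to it. A union bound over all such sets would lose a factor of $S$. The noise lets us avoid this loss.

For a triple $z$ at step $h$ and a dyadic interval $I=(k',k]$, define
$$Y_{z,j,I}=\zeta_{z,j,I}+\sum_{X\in\text{batch }(z,j)}\big(V^k_{h+1}(X)-V^{k'}_{h+1}(X)\big).$$
The *transcript* $\mathcal T$ of a run consists of all these variables and all the counting episodes. From now on, put
$$\alpha=1/L,\qquad\lambda=\alpha/48.$$

**Lemma 3.** *Fix a batch $(z,j)$. Let $g$ be a function from states to $[0,1]$ that is determined by $\mathcal T$. With probability at least $1-e^{-L}$,*
$$\hat P_{z,j}g\ge(1-2\lambda)P_zg-2^{-j}L/\lambda.$$

*Proof.* Summing over $I\in\mathcal D(k)$ gives
$$2^j\hat P_{z,j}V^k+\xi^k_{z,j}=2^j\,\mathbf 1\{h<H\}+\sum_{I\in\mathcal D(k)}Y_{z,j,I}.$$
Thus (4) can be evaluated from the transcript alone. For every value of the transcript, the resulting numbers $V^k_h(s)$ lie in $[0,1]$ and are nonincreasing in $k$.

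Generate the transcript in order of increasing $k$. Within iteration $k$, generate the variables whose interval ends at $k$ in order of decreasing $h$, and then the counting episode. Given the table, the density of $\mathcal T$ is then a product of Laplace densities and of factors that do not involve the table.

Fix the transcript and change one table entry from $x$ to $x'$. Among intervals of one length, the centers of the Laplace densities move by at most 2 in total. This is because $V^k_{h+1}(x)$ and $V^k_{h+1}(x')$ each have total variation at most 1 in $k$. There are at most $L$ lengths, so the density changes by a factor of at most $\exp(2L/(96L^2))=e^\lambda$.

By Bayes' rule, the law of an entry $X$ of batch $(z,j)$, given $\mathcal T$ and all other entries, is pointwise at least $e^{-\lambda}P_z$. By averaging, the same holds given $\mathcal T$ and only the earlier entries of the batch. Since $e^{-\lambda g}\le1-(1-e^{-\lambda})g$, the corresponding conditional expectation of $e^{-\lambda g(X)}$ is at most
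$$1-e^{-\lambda}(1-e^{-\lambda})P_zg\le\exp\big(-\lambda(1-2\lambda)P_zg\big).$$
Apply this successively to the $2^j$ entries, and use Markov's inequality conditionally on $\mathcal T$. ∎

Lemma 3 loses a factor $1-2\lambda$, which we cannot afford at each of $H$ steps. We recover this loss by splitting the flag probability according to the location of the first flag and raising each piece to a power slightly above one.

Fix a policy $\pi$. Let $w^y_h(s)$ be the probability that, following $\pi$ from $(h,s)$, the first $\rho_0$-flag occurs at the triple $y$. These arrays are deterministic and satisfy $\sum_yw^y_h(s)\le1$. Define
$$U=\{y:n_{K+1}(y)\le m(y)\},\qquad F_h(s)=\sum_{y\in U}w_h^y(s)^{1+\alpha}.$$

**Lemma 4.** *With probability at least $1-1/K$, we have $V^k\ge F$ for all $k$.*

*Proof.* For $t\ge0$, let $\phi_0(t)=t^{1+\alpha}\mathbf 1\{t\le2\}$ and $\phi_1(t)=t^{1+\alpha}\mathbf 1\{t>2\}$. We first claim that
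$$\phi_0(t)-\lambda(\phi_0(t)-1)^2+(1-2\lambda)\phi_1(t)\ge1+(1+\alpha)(t-1).\tag{9}$$
Writing $\chi(t)=t^{1+\alpha}-1-(1+\alpha)(t-1)$, this is the statement $\chi\ge\lambda(\phi_0-1)^2+2\lambda\phi_1$.

- On $(0,2]$ we have $\chi''\ge\alpha/2$, so $\chi(t)\ge\alpha(t-1)^2/4$ for $t\le2$. Also $|t^{1+\alpha}-1|\le|t^2-1|\le3|t-1|$. Hence $\chi\ge\alpha(\phi_0-1)^2/36$.
- On $[1,\infty)$ the ratio $\chi(t)/t^{1+\alpha}$ has derivative $\alpha(1+\alpha)(t-1)t^{-2-\alpha}\ge0$, and at $t=2$ it is at least $\alpha/16$. For $t>2$ this gives $\chi\ge3\lambda\phi_1\ge\lambda+2\lambda\phi_1$.

This proves (9).

Now fix a batch $(z,j)$ at step $h$, and write $\mu_y=P_zw^y$. When $\mu_y>0$, put $t_y(x)=w^y_{h+1}(x)/\mu_y$, so that $P_zt_y=1$. Terms with $\mu_y=0$ are omitted from the sums below.

The function $\phi_0(t_y)$ is deterministic and has values in $[0,4]$. By (1), with probability at least $1-e^{-L}$,
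$$\hat P_{z,j}\phi_0(t_y)\ge P_z\phi_0(t_y)-\lambda P_z\big[(\phi_0(t_y)-1)^2\big]-2^{-j}L/\lambda.\tag{10}$$
The function $g=\sum_{y\in U}\mu_y^{1+\alpha}\phi_1(t_y)$ is determined by $\mathcal T$ and satisfies $0\le g\le F_{h+1}\le1$, so Lemma 3 applies to it.

Multiply (10) by $\mu_y^{1+\alpha}$, sum over $y\in U$, and add the conclusion of Lemma 3. Using (9) and $\sum_y\mu_y^{1+\alpha}\le1$, we get
$$\hat P_{z,j}F\ge\sum_{y\in U}\mu_y^{1+\alpha}-2^{-j}\cdot96L^2.\tag{11}$$
In addition, each $|\zeta_{z,j,I}|$ exceeds $96L^3$ with probability $e^{-L}$. Take a union bound over all $z,j,y,I$. With probability at least $1-4D^2K^2e^{-L}\ge1-1/K$, inequality (11) holds for all batches, and $|\xi^k_{z,j}|\le96L^4$ throughout.

On this event we show that $Q^k(z)\ge F_h(s)$ for $z=(h,s,\pi_h(s))$, by induction on $k$ and backward induction on $h$. This is clear when $k=0$ or when $Q^k(z)=Q^{k-1}(z)$. Otherwise, let $j$ be the level in use. If $z\in U$, then $2^j\le n_k(z)\le m(z)$, so $w_h^z(s)=\rho_0(z)\le2^{-j}$. For $y\ne z$, we have $w^y_h(s)\le\mu_y$. Therefore
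$$F_h(s)\le2^{-j}+\sum_{y\in U}\mu_y^{1+\alpha}\le\hat P_{z,j}F+2^{-j}(1+96L^2)\le\hat P_{z,j}V^k+2^{-j}(B+\xi^k_{z,j}).$$
By (4), this completes the induction. ∎

*Proof of Proposition 1.* Let $p=\sum_yw_1^y(s_1)$ be the flag probability. Each $y$ belongs to $U$ with probability at least $1/2$, and $w^\alpha\ge1/e$ whenever $w\ge e^{-L}$. Hence
$$\frac{p-De^{-L}}{2e}\le EF_1(s_1)\le\frac1K\sum_{k=1}^KEV^k_1(s_1)+\frac1K\lesssim\frac{DL^5}K,$$
by Lemmas 4 and 2. Since $e^{-L}\le 1/K$, the claim follows. ∎

### B. Propagation of errors

From now on we follow $\pi^*$ and flag with probabilities
$$\rho(z)=\min\{1,2L/m(z)\}\le4L\rho_0(z),$$
where $\rho(z)=1$ if $m(z)=0$. Let $\kappa_h(s)$ be the probability of a flag when starting from $(h,s)$. For numbers $x_i\in[0,1]$, the quantity $1-\prod_i(1-x_i)$ lies between $\frac12\min\{1,\sum_ix_i\}$ and $\min\{1,\sum_ix_i\}$. Proposition 1 therefore gives
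$$\kappa_1(s_1)\lesssim DL^6/K\lesssim DL^7/T.\tag{12}$$

For a function $\psi$ on triples and a starting point $(h,s)$, define
$$\langle\psi\rangle=E^{\pi^*}\Big[\sum_{t=h}^H\psi(z_t)\prod_{i=h}^{t-1}(1-\rho(z_i))\ \Big|\ s_h=s\Big].$$
Inside brackets, an array is evaluated at the current step and state. In particular, $\langle\rho\rangle=\kappa_h(s)$.

**Lemma 5.** *Let $\Delta$ be an array with values in $[0,H]$, and let $\psi\ge0$. Suppose that at every triple $z=(h,s,\pi_h^*(s))$,*
$$\Delta_h(s)\le(1-\rho(z))P_z\Delta+\beta(z),\qquad\beta=C\Big(\sqrt{\rho\,(\psi+\mathrm{Var}(\Delta))}+H\rho\Big).\tag{13}$$
*Then from every starting point $(h,s)$, with $\kappa=\kappa_h(s)$,*
$$\langle\mathrm{Var}(\Delta)\rangle\lesssim\sqrt{\kappa\langle\Delta^2\psi\rangle}+H^2\kappa,\tag{14}$$
$$\Delta_h(s)\lesssim\sqrt{\kappa\langle\psi\rangle}+H\kappa.\tag{15}$$

*Proof.* By (13), $\Delta_h(s)^2-(P_z\Delta)^2\le2\Delta_h(s)\beta(z)$. Thus
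$$\mathrm{Var}_z(\Delta)\le H^2\rho(z)+\big[(1-\rho(z))P_z(\Delta^2)-\Delta_h(s)^2\big]+2\Delta_h(s)\beta(z).$$
Under $\langle\cdot\rangle$, the middle term telescopes to a nonpositive number. Put $X=\langle\mathrm{Var}(\Delta)\rangle$. The Cauchy–Schwarz inequality gives
$$X\le H^2\kappa+2\langle\Delta\beta\rangle\lesssim H^2\kappa+\sqrt{\kappa\langle\Delta^2\psi\rangle}+H\sqrt{\kappa X}.$$
Solving for $X$ proves (14).

Since $\Delta\le H$, (14) implies $X\lesssim\langle\psi\rangle+H^2\kappa$. Iterating (13) gives $\Delta_h(s)\le\langle\beta\rangle\lesssim\sqrt{\kappa(\langle\psi\rangle+X)}+H\kappa$, which proves (15). ∎

### C. Proof of Theorem 1

**Proof of part (a).**

*Sample sizes.* Each run has final count at least $m(z)$ with probability at least $1/2$. So, except with probability $NDe^{-L}$, every agent has at least $m(z)$ counting visits to every $z$. If $\rho(z)<1$, then $m(z)>2L$, and hence
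$$n_v(z)\ge n(z)\ge m(z)/2,\qquad L/n(z)\le\rho(z).\tag{16}$$

*The averaged estimate.* Condition on the counts and on set 1, and let $\sigma^2(z)=\frac1N\sum_v\mathrm{Var}_z(W^v)$. When $n(z)>0$, the number $\bar\mu(z)$ is an average of $Nn(z)$ independent variables in $[0,H]$, and its mean is $P_zW$. Applying (3) to each agent and using the triangle inequality gives
$$\big|\sqrt{\bar q(z)}-\sigma(z)\big|\le2H\sqrt{L/n(z)}.$$
Combining this with (2) gives
$$|\bar\mu(z)-P_zW|\le\sqrt{\frac{2\bar q(z)L}{Nn(z)}}+\frac{4HL}{n(z)}.\tag{17}$$
Consequently,
$$0\le P_zW-b(z)\lesssim\sigma(z)\sqrt{\frac L{Nn(z)}}+\frac{HL}{n(z)}.\tag{18}$$

*The calls to Plan.* In either call, the inputs are independent of the designated tables, and $V_{h+1}$ uses only their entries at steps after $h$. We can therefore apply (2) and (3), with $\ell=2H$, to $V_{h+1}-W_{h+1}$. They show that the last three terms of (5) sum to at most $P_z(V-W)$, and fall short of it by at most
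$$C\Big(\sqrt{\mathrm{Var}_z(V-W)L/n(z)}+HL/n(z)\Big).\tag{19}$$
Here $n$ and $W$ denote the inputs of the call in question.

All the events used so far, including those of Lemma 1, fail with total probability at most $ND(2L+16)e^{-L}\le\delta$. We assume that they hold.

In both calls, $b(z)\le P_zW$, so $Q(z)\le r(z)+P_zV$ for every triple. Backward induction gives $0\le V\le V^{\hat\pi}\le V^*$, where $\hat\pi$ is the returned policy. In particular, (5) never exceeds $H$, so $Q(z)$ is at least (5).

Put $\Delta=V^*-V$ and consider $z=(h,s,\pi_h^*(s))$. If $\rho(z)=1$, then (13) holds because $\Delta\le H$. If $\rho(z)<1$, then $\Delta_h(s)\le r(z)+P_zV^*-Q(z)$, and (16) and (19) give
$$\Delta_h(s)\le(1-\rho(z))P_z\Delta+\big(P_zW-b(z)\big)+C\Big(\sqrt{\rho(z)\mathrm{Var}_z(V-W)}+H\rho(z)\Big).\tag{20}$$

*Before averaging.* Let $\nu(z)=\mathrm{Var}_z(V^*)$. From any starting point, the expected sum of $\nu$ along $\pi^*$ is the variance of the return, and so is at most $H^2$.

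Let $\Delta^v=V^*-W^v$. In the first call $W=0$ and $b=0$, and $\mathrm{Var}(W^v)\le2\nu+2\mathrm{Var}(\Delta^v)$. Thus (20) gives (13) with $\psi=\nu$. By (15),
$$\Delta_h^v(s)^2\lesssim H^2\kappa_h(s)\quad\text{for all }h,s.\tag{21}$$

For the rest of the proof, start from $(1,s_1)$ and write $\kappa=\kappa_1(s_1)$. Let $\Gamma=\sum_t\nu(z_t)$. Expanding $\Gamma^q$ over ordered times and conditioning successively gives $E\Gamma^q\le q!H^{2q}$. Hence $E\exp(\Gamma/(2H^2))\le2$. If $\mathcal F$ is the event that the episode contains a flag, Jensen's inequality conditional on $\mathcal F$ yields
$$E[\Gamma\mathbf 1_{\mathcal F}]\le2H^2\kappa\log(2/\kappa).$$

Given the trajectory up to step $t$, the product $\kappa_t(s_t)\prod_{i<t}(1-\rho(z_i))$ is the probability that the first flag occurs at one of the steps $t,\dots,H$. Therefore (21) implies
$$\langle(\Delta^v)^2\nu\rangle\lesssim H^2E[\Gamma\mathbf 1_{\mathcal F}]\lesssim H^4\kappa\log(2/\kappa).$$
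Put $u(z)=\frac1N\sum_v\mathrm{Var}_z(\Delta^v)$. By (14),
$$\langle u\rangle\lesssim H^2\kappa\sqrt{\log(2/\kappa)}.\tag{22}$$

*After averaging.* In the second call, $V-W=\frac1N\sum_v\Delta^v-\Delta$. Hence
$$\mathrm{Var}(V-W)\le2u+2\mathrm{Var}(\Delta),\qquad\sigma^2\le2\nu+2u.$$
By (16), (18) and (20), condition (13) holds with $\psi=\nu/N+u$. Applying (15) and (22), the loss is at most
$$\Delta_1(s_1)\lesssim H\sqrt{\kappa/N}+H\kappa\big(\log(2/\kappa)\big)^{1/4}.$$
The right side is increasing for $\kappa\in(0,1]$. If the bound $CDL^7/T$ in (12) is at most 1, substituting it proves (a). Otherwise (a) is trivial, since every loss is at most $H$.

*Inexact averaging.* Suppose each averaged entry has error at most $1/(3NT)$. Each agent rounds the averaged indicators to multiples of $1/N$, which recovers them exactly. It also projects $W$ onto $[0,H]$ and $\bar q$ onto $[0,\infty)$. The quantity $P_zW-b(z)$ then changes by at most $2HL/n(z)$, which is within the slack between (6) and (17). The standard deviation in (19) changes by at most $1/T$, which is absorbed by the term $HL/n(z)$. The inputs remain independent of set 3, so the proof is unchanged.

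**Proof of part (b).** We use one family of MDPs for each term. Let $d=\lfloor\log_2(S-2)\rfloor-1$. The states include a binary tree of depth $d$, an initial state, and two absorbing states called *good* and *dead*. At an internal node, action 1 moves left and all other actions move right. There are $M=2^dA\ge\max\{8,SA/5\}$ leaf-action pairs.

The reward is 1 in the good state during the last $H'=\lfloor H/2\rfloor$ steps, and zero otherwise. We bound the average loss over each family, so we may fix the protocol's random seeds.

*The statistical term.* This is the standard construction of [12]. At any of the first $\lfloor H/4\rfloor$ steps, the agent may move from the initial state to the root; otherwise it stays where it is. At a leaf, every action leads to the good state with probability $1/2$, and otherwise to the dead state. The exception is one uniformly chosen triple among the $M'=M\lfloor H/4\rfloor$ reachable leaf triples, where the probability is $1/2+\eta$. We take
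$$\eta=\tfrac14\min\{1,\sqrt{M'/(NT)}\}.$$

Let $\mathbb P_0$ be the law of all observations when there is no exceptional triple, and $\mathbb P_i$ the law when it is $i$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $4\eta^2$ times the expected number of visits to $i$ under $\mathbb P_0$. These numbers sum to at most $NT$. By the inequalities of Pinsker and Jensen, the output policy selects the exceptional triple with probability at most
$$1/M'+\sqrt{2\eta^2NT/M'}<1/2.$$
The expected loss is therefore at least $\eta H'/2\gtrsim\min\{H,\sqrt{SAH^3/(NT)}\}$.

*The term that does not depend on $N$.* Put
$$\Lambda=\Big\lfloor\frac{H/2-1}{d+1}\Big\rfloor,\qquad p=\min\Big\{1,\frac{\Lambda M}{10T}\Big\},\qquad\omega=\log(4NR\Lambda).$$
The assumption on $H$ ensures that $\Lambda>2R(1+\omega)$.

The first transition is a *gate*: whatever the action, it leads to the root with probability $p$, and otherwise to the dead state. It is followed by $\Lambda$ *stages* of $d+1$ steps each. In each stage, the agent walks to a leaf and chooses an action. If this pair is the stage's *key*, it returns to the root, or reaches the good state after the last stage. Any other pair leads to the dead state. The keys are independent and uniform. The optimal value is $pH'$, and a policy with a wrong key has value zero.

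The rounds divide time into at most $R$ periods, with lengths $t_i$ that sum to $T$. Let $\ell_i$ be the deepest stage entered by any agent by the end of period $i$, with $\ell_0=0$. At the start of period $i$, condition on all observations so far and on the first $\ell_{i-1}$ keys. The remaining keys are still independent and uniform. We call their stages *fresh*.

Fix an agent and consider how it would continue if no further round took place. If it calls a round itself, extend its behavior arbitrarily. This continuation agrees with its actual behavior until the period ends.

Condition on its gate outcomes in all remaining slots and on the keys before the $q$-th fresh stage. Until it first succeeds at that stage, its distinct guesses there follow a fixed list, which we complete to an ordering of all $M$ pairs. The number $J_q$ of pairs that precede the key is uniform on $\{0,\dots,M-1\}$. It follows that $J_1,J_2,\dots$ are independent of one another and of the gates.

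Every wrong guess uses up an episode that passed the gate. To clear $j$ fresh stages within $t$ slots, the agent therefore needs $J_1+\dots+J_j\le O_t$, where $O_t\sim\mathrm{Binomial}(t,p)$ counts its open gates. Choose $\theta$ with $1-e^{-\theta}=e/M$. Then $Ee^{-\theta J_q}\le1/e$ and $e^\theta-1\le5/M$, so
$$\Pr(J_1+\dots+J_j\le O_t)\le\exp(-j+5pt/M).$$

For each $j$ between $\omega$ and the number of fresh stages, apply this with the largest $t$, within the remaining time, for which $5pt/M\le j-\omega$. A union bound over $j$, agents and periods has total probability at most $\Lambda NRe^{-\omega}=1/4$. Outside this event, no agent clears more than $\omega+5pt_i/M$ fresh stages in period $i$. Thus
$$\ell_i\le\ell_{i-1}+1+\omega+5pt_i/M.$$
Summing over periods, the deepest stage ever entered is at most $R(1+\omega)+5pT/M<\Lambda$.

So, with probability at least $3/4$, nobody enters the last stage. Given any such history, its key is uniform, and the output policy uses it with probability at most $1/M\le1/8$. The expected loss is at least
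$$\frac{pH'}2\gtrsim\min\Big\{H,\frac{SAH^2}{T\log S}\Big\}.$$
Taking the worse of the two families proves (b).

**Proof of part (c).** Apply (a) with $\delta=1/(2T)$. The failure event adds at most $H/(2T)$ to the expected loss, and solving for $T$ gives the upper bound. Conversely, if the expected loss is at most $\epsilon\le cH/2$, then (b) forces both $T\gtrsim SAH^3/(N\epsilon^2)$ and $T\gtrsim SAH^2/(\epsilon\log S)$. ∎

## V. Conclusion

Agents that explore in isolation and average once can learn an $\epsilon$-optimal policy with a speedup of $\min\{N,H/\epsilon\}$, up to logarithmic factors. A substantially larger speedup requires nearly $H$ rounds of communication.

The result concerns the final policy in tabular episodic MDPs. The constants and logarithmic powers in Algorithm 1 are large, and we have not tested it numerically. A natural next question is what replaces the threshold $H/\epsilon$ under linear function approximation, the setting of [1].
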